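# Tractable Weighted Model Integration on Trees via Height Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) expresses probabilistic inference under logical and linear arithmetic constraints. Zeng et al. (2020a) showed that WMI takes polynomial time when the primal graph is a tree of bounded diameter and the weights satisfy their tractable weight conditions. Their proof follows the pieces of all messages through a factor graph and bounds their number by a nilpotent matrix recurrence. We give a short, self-contained proof that needs no recurrence for the number of pieces. Once constraints, weights and messages are written in one language, integrating out the deepest level of the tree becomes a polynomial-time reduction of the problem to itself. A bounded number of such reductions solves it. For polynomial weights the same argument also bounds the bit complexity.

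## 1. Introduction

Many probabilistic models combine continuous quantities with hard rules. The speed of a vehicle, for instance, may be limited by a linear function of its distance to the next one, but only when that distance is small. Weighted model integration (Belle et al., 2015) describes such rules by a logical formula and the density by weights on its literals. Inference then means integrating the weights over the solutions of the formula.

This integral is #P-hard in general, even when the dependencies between variables form a path (Zeng et al., 2019). The main theorem of Zeng et al. (2020a) is that it becomes tractable on trees of bounded diameter, for a broad class of weights. Their proof constructs a message-passing solver and shows that its messages are piecewise functions, using subroutines from earlier work. It then encodes the message schedule as a nilpotent matrix, bounds the pieces by a nonlinear vector recurrence, and estimates that recurrence in norm.

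We replace this analysis with two observations.

1. If a function of two variables is written with sums, products, weights and indicators of linear constraints, then its integral in one variable can be written in the same way, in polynomial time.
2. Hence one polynomial-time step lowers the height of the tree by one and leaves a problem of the same kind.

A constant number of polynomial-time steps takes polynomial time, and the theorem follows. Pieces, degrees and coefficient lengths need not be tracked from level to level, because the running time of a step already bounds the length of its output.

Section 2 fixes notation and Section 3 states the theorem. The whole proof consists of Sections 4.1 and 4.2 and the first paragraph of Section 5. The rest of Section 5 gives quantitative complements, which are proved in the Appendix. Section 6 discusses related work.

## 2. Background

**Notation.** We write $[\![\Phi]\!]$ for the indicator function of a formula $\Phi$. In a rooted tree, $\mathsf{pa}(v)$ is the parent of $v$, and the height is the largest distance from the root to a vertex.

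**Satisfiability Modulo Theories (SMT).** An *atom* is a linear equation or inequality with rational coefficients in real variables $\mathbf x=(x_1,\dots,x_n)$. A *literal* is an atom or its negation, and a *clause* is a disjunction of literals. An *SMT formula* is a Boolean combination of atoms. The input formula $\Delta$ is a conjunction of clauses.

**Weighted Model Integration (WMI).** Let $\mathcal L$ be a set of literals whose atoms occur in $\Delta$. Each $\ell\in\mathcal L$ carries a weight $w_\ell$, which is a function of the variables of $\ell$.

**Definition 1 (WMI).** The weighted model integral of $\Delta$ is

$$
\mathsf{WMI}(\Delta,w)=\int_{\mathbb R^n}[\![\Delta]\!]\prod_{\ell\in\mathcal L}\bigl([\![\ell]\!]\,w_\ell+[\![\neg\ell]\!]\bigr)\,d\mathbf x. \tag{1}
$$

Like Zeng et al. (2020a), we work with real variables only and assume that the integrals which arise converge absolutely. Convergence is automatic for bounded domains and locally bounded weights.

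## 3. Tractable WMI Inference

The following two definitions are due to Zeng et al. (2020a).

**Definition 2 ($\mathsf{treeWMI}(\Omega)$ Problem Class).** The *primal graph* of $\Delta$ has a vertex for each variable, and two variables are adjacent when they share a clause. Fix a constant $d$ and a function family $\Omega$. A problem belongs to $\mathsf{treeWMI}(\Omega)$ if its weights lie in $\Omega$ and its primal graph is a forest whose components have diameter at most $d$.

**Definition 3 (Tractable Weight Conditions, TWC).** A family $\Omega$ satisfies the TWC if

- (i) products of members of $\Omega$ lie in $\Omega$;
- (ii) an antiderivative $F$ of any member can be computed symbolically at tractable cost;
- (iii) substituting affine bounds $l(x),u(x)$ for the integration variable gives a member $F(u(x))-F(l(x))$ of $\Omega$.

The TWC do not fix a model of computation, so we spell out how they are used. In the original proof, a piece of a message is in general a sum of definite integrals of products of weights and earlier pieces. Section 5 of that paper treats every such piece as a member of $\Omega$ that can be integrated at tractable cost. In particular, it tacitly admits sums.

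We use the TWC in the same way. Call a formula built from $0$, $1$ and members of $\Omega$ by $+$ and $\times$ a *term*. Forming an integrand by (i), integrating it by (ii) and substituting bounds by (iii) is the following subroutine.

> $(*)$ Given a term $g(x,y)$ and affine bounds $l(x),u(x)$, compute a term equal to $\int_{l(x)}^{u(x)}g(x,y)\,dy$, in time polynomial in the length of the input.

This subroutine sees no constraints and no graph. For unbounded domains a bound may be $\pm\infty$, and equality is required where the integral converges. Bounded domains never need this case.

Our proof is valid under both natural readings of $(*)$:

- If each member of $\Omega$ counts as one symbol, and each sum, product or definite integral as one step, then the theorem bounds the number of symbolic operations. This is the accounting of the original proof.
- If members are bit strings and $(*)$ holds in the bit model, then the theorem bounds the bit complexity. Proposition 9 verifies $(*)$ in this model for polynomials.

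Proposition 11 shows why a convention on sums and long products is needed.

**Theorem 4** (Zeng et al., 2020a, Theorem 15). *If $\Omega$ satisfies the TWC, then the problems in $\mathsf{treeWMI}(\Omega)$ can be solved in polynomial time.*

We build the reduction in Section 4 and iterate it in Section 5.

## 4. Height Reduction for WMI

### 4.1. Labelled Tree Representation of WMI

We first enlarge the problem slightly, so that it is closed under integrating out a leaf.

**Definition 5 (Labelled Tree).** An *expression* is a formula built by $+$ and $\times$ from $0$, $1$, members of $\Omega$ and indicators of SMT formulas. It is stored as a string, and its products are not multiplied out. A *labelled tree* is a rooted tree with an expression $f_v(x_{\mathsf{pa}(v)},x_v)$ at each vertex $v$; the label of the root $r$ involves only $x_r$. The *value* of the tree is $\int\prod_v f_v\,d\mathbf x$.

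A problem in $\mathsf{treeWMI}(\Omega)$ is easily put in this form. The integral (1) is a product over the components of the primal graph, so assume that this graph is a tree, and root it anywhere. Its height is at most $d$.

Attach each weighted literal to one clause containing its atom. Since a tree has no triangle, a clause has at most two variables, and if it has two they are adjacent. Assign each clause to its deepest variable, or to the root if it has none. Let $f_v$ be the product of the indicators of the clauses assigned to $v$ and of the factors $[\![\ell]\!]w_\ell+[\![\neg\ell]\!]$ attached to them.

Then $\prod_v f_v$ is the integrand of (1). We have obtained, in polynomial time, a labelled tree of value $\mathsf{WMI}(\Delta,w)$.

### 4.2. Elimination Scheme

The only computation we need takes place in the plane.

**Proposition 6.** *Given an expression $E(x,y)$, one can compute in polynomial time an expression $M(x)$ that equals $\int_{\mathbb R}E(x,y)\,dy$ for all but finitely many $x$.*

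*Proof.* Each nonconstant atom of $E$ defines a line and has constant truth value on either side of it. Draw these lines. Cut the $x$-axis at every vertical line and at the abscissa of every crossing.

Let $I$ be one of the resulting open intervals. The distinct nonvertical lines do not meet over $I$, so evaluating them at one point of $I$ orders them throughout $I$:

$$
-\infty=l_0<l_1(x)<\dots<l_k(x)<l_{k+1}=+\infty .
$$

The cell $\{x\in I,\ l_j(x)<y<l_{j+1}(x)\}$ is convex and meets no line, so every indicator in $E$ is constant on it. Replace each indicator by its value at one point of the cell, and replace any product with a factor $0$ by $0$. This gives a term $g_{I,j}$, no longer than $E$, that equals $E$ on the cell. Hence, unless $x$ is a cut point,

$$
\int_{\mathbb R}E(x,y)\,dy=\sum_I[\![x\in I]\!]\sum_{j:\,g_{I,j}\ne0}\ \int_{l_j(x)}^{l_{j+1}(x)}g_{I,j}(x,y)\,dy, \tag{2}
$$

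where $g_{I,j}\neq 0$ means that the term is not the symbol $0$. Applying $(*)$ to each integral turns the right side into an expression $M(x)$.

With $m$ lines there are at most $m^2+1$ intervals, and at most $m+1$ cells over each. Every cut point and sample point comes from a constant number of arithmetic operations on the coefficients of the atoms. So the computation takes polynomial time. ∎

**Example 7.** For $E=[\![0<y<1]\!]\,[\![y<x]\!]\,y$, the lines are $y=0$, $y=1$ and $y=x$. The cut points are $0$ and $1$, and (2) gives $M=[\![0<x<1]\!]\,x^2/2+[\![x>1]\!]/2$.

The output of Proposition 6 is again an expression, so it can become part of a label.

**Proposition 8.** *Given a labelled tree of height $h\ge1$, one can compute in polynomial time a labelled tree of height $h-1$ with the same value.*

*Proof.* For each vertex $v$ at depth $h$, use Proposition 6 to compute the *message*

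$$
M_v(x_{\mathsf{pa}(v)})=\int_{\mathbb R}f_v(x_{\mathsf{pa}(v)},x_v)\,dx_v .
$$

Delete $v$ and append the factor $M_v$ to the label of its parent.

The variable $x_v$ occurs in no label other than $f_v$. The product of the new labels is therefore, almost everywhere, the product of the old labels integrated over the deleted variables. By Fubini's theorem the value is unchanged. The work consists of at most one call to Proposition 6 per vertex, followed by concatenation of strings. ∎

### 4.3. Amortization

Marginals and local queries come from the same reduction. When only the root $r$ remains, its label $f_r$ is the unnormalized marginal density of $x_r$. Choosing each vertex as the root gives all marginals.

Suppose we keep the labels from these runs. For a query $\Phi(x_r)$, the value $\mathsf{WMI}(\Delta\wedge\Phi,w)=\int[\![\Phi]\!]f_r\,dx_r$ takes one more call to Proposition 6. A query on an edge $\{r,v\}$ takes two: replace the factor $M_v$ of $f_r$ by $\int[\![\Phi]\!]f_v\,dx_v$, and then integrate over $x_r$.

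## 5. Complexity Analysis

*Proof of Theorem 4.* Start from the labelled tree of Section 4.1, of length $N\ge2$ and height at most $d$. Apply Proposition 8 until only the root remains. Then apply Proposition 6 to the root label, with $y=x_r$ and no dependence on $x$. The result is $\mathsf{WMI}(\Delta,w)$. There is a constant $a$ such that each of these at most $d+1$ steps takes time at most $s^a$ on an input of length at most $s$, for $s\ge 2$. Its output then also has length at most $s^a$. So the $i$-th step takes time at most $N^{a^i}$, which is polynomial in $N$ because $d$ is fixed. ∎

The remaining results are not needed for the theorem. The first shows that, for polynomial weights, subroutine $(*)$ is elementary and the theorem holds unconditionally on a Turing machine.

**Proposition 9.** *For polynomials with rational coefficients and exponents written in unary, $(*)$ holds in the bit model. Hence, for polynomial weights and for piecewise polynomial weights with pieces given by SMT formulas, the exact rational value of a problem in $\mathsf{treeWMI}$ is computable in polynomially many bit operations.*

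The exponent $a^{d+1}$ above is wasteful. The original analysis gives an explicit bound on the number of message pieces, and such a bound can also be read off from (2). Here the *pieces* of a message are its intervals $I$.

**Proposition 10.** *Suppose that each initial label contains at most $c\ge1$ atoms, for every choice of root. Then every message has at most $nc^{d+2}+1$ pieces. The distinct messages for all choices of root have $O(n^2c^{d+2})$ pieces in total.*

Zeng et al. (2020a) obtain $O((4nc)^{2d+2})$. Their $d$ is at least ours and our $c$ is at most twice theirs, so Proposition 10 is at least as strong.

Finally, it is not enough that each single operation in Definition 3 be cheap.

**Proposition 11.** *Let $\Omega$ consist of the functions $e^kp$, where $k$ is an integer written in binary and $p$ is a rational polynomial. Each operation in (i)–(iii) takes polynomial time. Yet there are problems of diameter two and length $O(n^2)$ whose value is not a sum of fewer than $2^n$ constants from $\Omega$.*

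Thus, for exponential weights stored as expanded sums, the theorem has to be understood as a bound on symbolic operations, whichever proof is used.

## 6. Related Work

The first tractability result for WMI on trees is due to Zeng and Van den Broeck (2019). They solve unweighted problems by search, propagating critical points and degree bounds and recovering polynomials by interpolation. Zeng et al. (2019) turn this into message passing and inherit its complexity bound. Zeng et al. (2020a) introduce the TWC and prove Theorem 4. Zeng et al. (2020b) study the limits of tractability, and Kurscheidt et al. (2026) prove an analogue for constrained MAP inference. We know of no other proof of Theorem 4.

Our messages are the same functions as the upward messages of Zeng et al. (2020a), and amortization is their idea. Our cut points correspond to the critical points of Zeng and Van den Broeck (2019). Cutting a line arrangement into vertical slabs goes back at least to Dobkin and Lipton (1976). Recurrence (3) in the Appendix is essentially Proposition 22 of Zeng et al. (2020a), which we solve directly.

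Sanner and Abbasnejad (2012) and Kolb et al. (2018) perform symbolic inference in languages of piecewise functions that are closed under integration. The principle that a fixed number of closed-form, polynomial-time operations takes polynomial time is familiar from constraint databases (Kanellakis et al., 2020 journal readers will know it as polynomial data complexity; see Kanellakis et al., 1995). Removing many leaves at once is the rake operation of Miller and Reif (1985). Our contribution is to apply this principle to the levels of the tree, which makes the piece-counting analysis unnecessary.

## 7. Conclusions

The tractability of WMI on trees of bounded diameter rests on one fact about the plane: an expression in two variables can be integrated to an expression in one variable in polynomial time. The tree structure keeps every integration two-dimensional, and the diameter bounds how often integrations are nested. The proof uses nothing else about the problem, and for polynomial weights it accounts for all bit operations.

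## A. Proofs

### A.1. Proposition 9

*Proof.* Write the term $g$ as a formula in $x$, $y$ and rational constants, and let $s$ be its length. Represent each subformula as $P/D$, where $P$ is an integer polynomial and $D$ is a positive integer. Combine two subformulas by

$$
\frac{P_1P_2}{D_1D_2}\qquad\text{or}\qquad\frac{P_1D_2+P_2D_1}{D_1D_2}.
$$

Let $H$ be $D$ plus the sum of the absolute values of the coefficients of $P$. In both cases $H\le H_1H_2$, so $H\le2^{O(s)}$ throughout. All degrees are at most $s$. Every subformula therefore has $O(s^2)$ coefficients of $O(s)$ bits, and $g$ can be expanded in polynomial time.

Integrating coefficientwise in $y$ gives a polynomial $G(x,y)$. The formula $G(x,u(x))-G(x,l(x))$ has polynomial length and can be expanded in the same way. If a bound is infinite, return $0$, since a polynomial in $y$ is integrable on an unbounded interval only if it vanishes. This proves $(*)$.

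A piecewise polynomial weight $\sum_i[\![\Phi_i]\!]p_i$ is already an expression over the polynomials, so the proof of Theorem 4 applies to it unchanged. The final expression has no variables, and the expansion above evaluates it to a rational number. ∎

### A.2. Proposition 10

*Proof.* Let $b_v$ be the number of cut points of $M_v$. When $v$ is deleted, its label is its initial label times the messages $M_u(x_v)$ of its children.

Work in the plane $(x,y)=(x_{\mathsf{pa}(v)},x_v)$. The initial label contributes at most $c$ lines. By (2), a child $u$ contributes at most $b_u$ lines, all horizontal. Horizontal lines do not cross one another, so

$$
b_v\le c+\binom c2+c\sum_{\mathsf{pa}(u)=v}b_u\le c^2+c\sum_{\mathsf{pa}(u)=v}b_u. \tag{3}
$$

Unrolling over the subtree $T_v$ rooted at $v$ gives

$$
b_v\le\sum_{u\in T_v}c^{\,2+\operatorname{dist}(u,v)}\le nc^{d+2}.
$$

A product of messages from distinct neighbours of a vertex obeys the same bound, because their subtrees are disjoint. Finally, attach weights to clauses in the same way for all roots. Then $M_v$ depends only on the directed edge $(v,\mathsf{pa}(v))$, and there are $2(n-1)$ such edges. ∎

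### A.3. Proposition 11

*Proof.* Multiplication adds the integers $k$ and multiplies the polynomials. Integration and substitution act on the polynomial alone. So each operation in (i)–(iii) stays in $\Omega$ and takes polynomial time.

Consider the star

$$
\Delta=(0<x<1)\wedge\bigwedge_{i=0}^{n-1}\bigl((0<y_i<2)\wedge(y_i<1\vee x<y_i)\bigr),
$$

and give the literal $y_i<1$ the weight $e^{2^i}$. The disjunctions hold on the whole box, so

$$
\mathsf{WMI}(\Delta,w)=\prod_{i=0}^{n-1}\bigl(1+e^{2^i}\bigr)=\sum_{k=0}^{2^n-1}e^k .
$$

Since $e$ is transcendental, its integer powers are linearly independent over $\mathbb Q$. This number is therefore not a sum of fewer than $2^n$ constants $qe^k$ with $q$ rational. ∎
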